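# Permanents of I.I.D. Complex Matrices: Graph-Cover Analysis for Every Fixed Degree and Arbitrary Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared modulus $Z$ of the permanent of an $n\times n$ complex matrix is the partition sum of a double-edge normal factor graph. Averaging over the $M$-covers of this graph gives the degree-$M$ Bethe approximation $Z_{\mathrm B,M}$. Zhou and Vontobel found the large-$n$ asymptotics of $\mathbb E[Z^M]/\mathbb E[Z_{\mathrm B,M}^M]$ for $M=2$, when the entries are all one or are i.i.d. with mean zero.

We settle all remaining i.i.d. cases in which the degree $M\ge2$ and the entry distribution are fixed and $0<\mathbb E|\theta|^{2M}<\infty$. If the mean is non-zero, the ratio is asymptotic to $(2\pi n/e)^{M-1}/M$. The case $M=2$ proves a conjecture of Zhou and Vontobel. If the mean is zero and $M\ge3$, this expression is multiplied by an explicit constant. The constant depends only on $M$ and $\rho=|\mathbb E\theta^2|/\mathbb E|\theta|^2$, and is the same for all $\rho\le2/M$. For non-zero mean and finite variance, we also show that the random ratio $Z^M/Z_{\mathrm B,M}^M$ is asymptotic to $(2\pi n/e)^{M-1}/M$ in probability.

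## I. Introduction

### A. Permanents and graph covers

Write $\mathcal S_n$ for the group of permutations of $[n]=\{1,\dots,n\}$. A complex $n\times n$ matrix $\boldsymbol\theta$ has permanent
$$\operatorname{perm}(\boldsymbol\theta)\triangleq\sum_{\sigma\in\mathcal S_n}\prod_{i\in[n]}\theta_{i,\sigma(i)}.$$
The quantity $Z\triangleq|\operatorname{perm}(\boldsymbol\theta)|^2$ governs the output probabilities of Boson sampling [2]. It is also the partition sum of a double-edge normal factor graph (DE-NFG) [1], [3].

The degree-$M$ Bethe approximation $Z_{\mathrm B,M}$ is the $M$-th root of the average partition sum of the $M$-covers of a factor graph. When the local functions are non-negative, it interpolates between the partition sum and its Bethe approximation [4]. Extensions to DE-NFGs are studied in [5]. For matrices with i.i.d. entries, we measure the error of this approximation by
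$$\Lambda_M(n)\triangleq\frac{\mathbb E[Z^M]}{\mathbb E[Z_{\mathrm B,M}^M]}.$$

### B. Earlier work

The Bethe permanent of a non-negative matrix is analyzed in [6]. Its degree-2 version was evaluated asymptotically for i.i.d. non-negative matrices by Ng and Vontobel [7], and for positive block matrices by Wu and Vontobel [8]. Bounds for general $M$ and non-negative matrices appear in [9]. Perfect matchings in covers of a fixed graph, with $M\to\infty$, are counted in [10].

The closest work is that of Zhou and Vontobel [1]. They proved $\Lambda_2(n)\sim\pi n/e$ for the all-one matrix, and conjectured similar behavior for i.i.d. non-negative entries. For zero-mean entries with a finite fourth moment, they computed both moments exactly. With $\rho=|\mathbb E\theta^2|/\mathbb E|\theta|^2$, their formulas give $\Lambda_2(n)\sim n/e$ if $\rho<1$ and $\Lambda_2(n)\sim n/(2e)$ if $\rho=1$. Their method decomposes the union of two perfect matchings into cycles, and so is specific to $M=2$.

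The numerator $\mathbb E[Z^M]$ has been studied separately. Nezami [11] proved a duality between $n$ and $M$ for complex Gaussian entries. Facchi, Mariano, Parisi, Pascazio and Scardicchio [12] obtained saddle-point asymptotics for symmetric real and circular complex entries. They used a Gaussian (Hubbard–Stratonovich) integral, a technique applied to permanents earlier by Fyodorov [13]. We borrow two ideas from [12]: this integral, and the observation that higher cumulants change only the prefactor. All estimates that we need are proved here.

### C. Contributions

Put
$$R_M(n)\triangleq\frac1M\Bigl(\frac{2\pi n}{e}\Bigr)^{M-1}.$$
Fix $M\ge2$ and an entry distribution with $0<\mathbb E|\theta|^{2M}<\infty$. Then $\Lambda_M(n)/R_M(n)$ has the following limit as $n\to\infty$, where $\gamma_M$ is given in Definition 9.

| Entries | $M=2$ | $M\ge3$ |
|---|---|---|
| non-zero mean | $1$ (Theorem 6; all-one matrix in [1]) | $1$ (Theorem 6) |
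| zero mean, $\rho<1$ | $1/\pi$ (from [1]) | $\gamma_M(\rho)$ (Theorem 10) |
| zero mean, $\rho=1$ | $1/(2\pi)$ (from [1]) | $\gamma_M(1)$ (Theorem 10) |

No symmetry of the distribution is assumed. For non-zero mean and finite variance, Theorem 7 also determines the ratio $Z/Z_{\mathrm B,M}$ of a typical matrix.

The proofs rest on the fact that, up to a computable constant, averaging over covers restricts the Gaussian integral to a subspace of invariant vectors. The constant depends on higher moments of the entries, but this dependence cancels in $\Lambda_M(n)$. For zero mean we must also find all maximizers of a weighted hafnian on a sphere. The cases $\rho=0$ and $\rho=1$ of that problem correspond to inequalities of Carlen, Lieb and Loss [14] and of Roos [15].

### D. Notation and supplementary materials

The imaginary unit is $\iota$, norms are Euclidean, and $a(n)\sim b(n)$ means $a(n)/b(n)\to1$. A standard complex Gaussian vector has density proportional to $e^{-\|\xi\|^2}$. Unless stated otherwise, $n\to\infty$ with $M$ and the distribution fixed. The proofs are collected in the appendices.

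## II. Degree-$M$ Covers of the DE-NFG

Let $\mathbf P=(P_{i,j})_{i,j\in[n]}$ be an array of $M\times M$ permutation matrices, and let $\boldsymbol\theta^{\uparrow\mathbf P}$ be the matrix with blocks $\theta_{i,j}P_{i,j}$. The corresponding cover of the ordinary factor graph of the permanent has partition sum $\operatorname{perm}(\boldsymbol\theta^{\uparrow\mathbf P})$ [6].

The DE-NFG consists of the factor graphs of $\boldsymbol\theta$ and $\overline{\boldsymbol\theta}$, and a cover routes both strands of a double edge in the same way. Therefore
$$Z_{\mathrm B,M}^M=\bigl\langle|\operatorname{perm}(\boldsymbol\theta^{\uparrow\mathbf P})|^2\bigr\rangle_{\mathbf P},\tag{1}$$
where the brackets denote the uniform average. For $M=2$ this is [1, Prop. 1]. The reader may take (1) as the definition.

**Assumption 1.** The integer $M\ge2$ is fixed. The entries of $\boldsymbol\theta$ are independent copies of a complex random variable $\theta$ whose distribution does not depend on $n$, and $0<\mathbb E|\theta|^{2M}<\infty$. We write $\mu_{p,q}\triangleq\mathbb E[\theta^p\overline\theta{}^q]$.

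If $\mathbb E|\theta|^{2M}=\infty$, then both moments in $\Lambda_M(n)$ are infinite. Indeed, the permanent is an affine function of $\theta_{1,1}$ whose slope is non-zero with positive probability, and $Z_{\mathrm B,M}^M\ge(M!)^{-n^2}Z^M$.

We treat the two moments together. Let $\Omega\triangleq\{1,\dots,M\}\cup\{1',\dots,M'\}$ be the set of unprimed and primed sheets, and let $G$ be a subgroup of $\mathcal S_M\times\mathcal S_M$ acting on $\Omega$. Draw the pairs $(P_{i,j},P'_{i,j})$ uniformly from $G$, independently of each other and of $\boldsymbol\theta$. Put
$$E_G\triangleq\mathbb E\Bigl[\operatorname{perm}(\boldsymbol\theta^{\uparrow\mathbf P})\,\overline{\operatorname{perm}(\boldsymbol\theta^{\uparrow\mathbf P'})}\Bigr].$$
The trivial subgroup $G_0$ gives $E_{G_0}=\mathbb E[Z^M]$. The diagonal subgroup $G_1$ gives $E_{G_1}=\mathbb E[Z_{\mathrm B,M}^M]$.

## III. Degree-$M$ Cover Analysis: Gaussian Representation

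**Definition 2.** If $A\subseteq\Omega$ has $p$ unprimed and $q$ primed elements, let $\mu_A\triangleq\mu_{p,q}$. Take commuting variables $s_a,t_a$, $a\in\Omega$, with $s_a^2=t_a^2=0$, and write $s^A=\prod_{a\in A}s_a$. With $\sigma$ uniform on $G$, define $m$ and the cumulants $\kappa_{A,B}$ by
$$m(s,t)\triangleq\sum_{A,B\subseteq\Omega}\mu_A\Pr[\sigma A=B]\,s^At^B,\qquad \ln m(s,t)=\sum_{A,B\ne\emptyset}\kappa_{A,B}\,s^At^B.$$
Finally, let $F(x)\triangleq\sum_{\mathcal P}\prod_{A\in\mathcal P}x_A$, where $\mathcal P$ runs over the set partitions of $\Omega$.

The logarithmic series terminates. Moreover, $\kappa_{A,B}=0$ unless $|A\cap O|=|B\cap O|$ for every $G$-orbit $O\subseteq\Omega$, because the monomials of $m$ and their products have this property.

**Theorem 3.** Let Assumption 1 hold. Let $x=(x_A)$ be a linear function of a standard complex Gaussian vector, and $y=(y_B)$ a linear function of its conjugate, such that $\mathbb E[x_Ay_B]=\kappa_{A,B}$. Then, for every $n$,
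$$E_G=\mathbb E\bigl[F(x)^nF(y)^n\bigr].$$

*Proof.* This is proved in Appendix A. For $G=G_0$ and symmetric real entries, it is [12, Eq. (22)]. ∎

Multiplying $\theta$ by a non-zero constant multiplies all $E_G$ by the same factor. We may therefore work in one of two normalizations:

- $d=1$: here $\mu_{1,0}=1$.
- $d=2$: here $\mu_{1,0}=0$, $\mu_{1,1}=1$ and $\mu_{2,0}=\rho\in[0,1]$.

**Definition 4.** Let $W$ be the space of complex vectors indexed by the $d$-subsets of $\Omega$. Let $V_G$ be the subspace of $G$-invariant vectors, $\Pi_G$ the orthogonal projection onto it, and $\xi_G$ a standard complex Gaussian vector in $V_G$. Put $D\triangleq\operatorname{diag}(\sqrt{\mu_A})_{|A|=d}$ and
$$H(\zeta)\triangleq\sum_{\mathcal P}\prod_{A\in\mathcal P}(D\zeta)_A,\qquad\Phi(\zeta)\triangleq|H(\zeta)|^2e^{-\|\zeta\|^2},$$
where $\mathcal P$ runs over the partitions of $\Omega$ into $d$-sets. Let $H_A$ be the same sum with $\Omega\setminus A$ in place of $\Omega$.

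The torus $\mathbb T\triangleq\mathrm U(1)^\Omega$ acts by $(\omega\zeta)_A=\omega^A\zeta_A$ and preserves $\Phi$. Let $\mathbb T_G$ consist of the $\omega$ that are constant on every $G$-orbit.

**Proposition 5.** Let Assumption 1 hold, normalized as above. Suppose that $\zeta^*\in W$ is real and invariant under $\mathcal S_M\times\mathcal S_M$, and that the set of maximizers of $\Phi$ on $V_G$ is $\mathbb T_G\zeta^*$. Put $Q\triangleq\nabla^2H(\zeta^*)/H(\zeta^*)$. Then
$$E_G\sim c\,\exp\bigl(-\tfrac12\operatorname{tr}(\Pi_GQ^2)\bigr)\,\mathbb E|H(\xi_G)|^{2n},\tag{2}$$
where $c=\exp\bigl(\sum_{|A|=2d}\mu_AH_A(\zeta^*)^2/H(\zeta^*)^2\bigr)$ does not depend on $G$.

*Proof.* This is proved in Appendix B. ∎

## IV. Degree-$M$ Cover Analysis: Asymptotics

### A. Complex matrices with non-zero mean

**Theorem 6.** If Assumption 1 holds and $\mathbb E\theta\ne0$, then
$$\frac{\mathbb E[Z^M]}{\mathbb E[Z_{\mathrm B,M}^M]}\sim\frac1M\Bigl(\frac{2\pi n}e\Bigr)^{M-1}.$$

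*Proof.* This is proved in Appendix C. ∎

For $M=2$, this proves the conjecture of [1, Sec. V-A] for every non-negative distribution for which the ratio is defined. It also applies to the sector ensembles of [1], whose phases are uniform on $[-\alpha,\alpha]$. For every fixed $\alpha<\pi$ their mean is non-zero, so $\Lambda_2(n)\sim\pi n/e$. The asymptotic value $n/e$ occurs only at $\alpha=\pi$.

The next result concerns individual matrices and needs only two moments, whatever the value of $M$.

**Theorem 7.** Fix $M\ge2$. Let the entries be i.i.d. with a fixed distribution such that $\mathbb E\theta\ne0$ and $\mathbb E|\theta|^2<\infty$. Then $\operatorname{perm}(\boldsymbol\theta)\neq0$ with probability tending to one, and
$$\Biggl\langle\biggl|\sqrt{R_M(n)}\,\frac{\operatorname{perm}(\boldsymbol\theta^{\uparrow\mathbf P})}{\operatorname{perm}(\boldsymbol\theta)^M}-1\biggr|^2\Biggr\rangle_{\mathbf P}\to0\quad\text{in probability}.$$
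In particular, $R_M(n)^{1/M}Z_{\mathrm B,M}/Z\to1$ in probability.

*Proof.* This is proved in Appendix D. ∎

### B. Complex matrices with zero mean

Fix $M\ge3$ and $\rho\in[0,1]$. Call an edge *mixed* if it joins an unprimed vertex to a primed one, and *pure* otherwise. Give mixed edges the weight $u$ and pure edges the weight $\sqrt\rho\,v$. Let $h_{p,q}$ be the total weight of the perfect matchings of the complete graph on $p$ unprimed and $q$ primed vertices, with $h_{p,q}=0$ for $p<0$. Sorting the matchings by their number of pure edges gives
$$h_{M,M}=M!\,u^Mf\Bigl(\frac{\rho v^2}{u^2}\Bigr),\qquad f(z)\triangleq\sum_{j}\binom M{2j}\binom{2j}j\Bigl(\frac z4\Bigr)^j.$$

**Lemma 8.** On the arc $Mu^2+(M-1)v^2=1$, $u,v\ge0$, the function $h_{M,M}$ has a unique maximizer, and $u>0$ there. If $\rho\le2/M$, then $v=0$. Otherwise $z=\rho v^2/u^2$ is the unique solution in $(0,1]$ of
$$\rho=r(z)\triangleq\frac{M-1}M\Bigl(\frac{Mf(z)}{2f'(z)}-z\Bigr).$$

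*Proof.* This is proved in Appendix E. ∎

**Definition 9.** At the maximizer $(u,v)$ of Lemma 8, put
$$\lambda_1\triangleq\frac{h_{M-2,M-2}}{h_{M,M}},\qquad\lambda_2\triangleq\frac{\rho\,h_{M-4,M}}{h_{M,M}},\qquad\lambda_3\triangleq1-(M-1)\lambda_1-(M-3)\lambda_2.$$
These numbers lie in $(-1,1)$ by Lemma 14. With $\chi(\lambda)\triangleq e^{-\lambda^2/2}/\sqrt{1-\lambda^2}$, let
$$\gamma_M(\rho)\triangleq(1-v^2)^{M-1}\,\chi(\lambda_1)^{M(M-2)}\,\chi(\lambda_2)^{M(M-3)}\,\chi(\lambda_3)^{2M-2}.$$

**Theorem 10.** Let Assumption 1 hold with $M\ge3$ and $\mathbb E\theta=0$, and put $\rho=|\mu_{2,0}|/\mu_{1,1}$. Then
$$\frac{\mathbb E[Z^M]}{\mathbb E[Z_{\mathrm B,M}^M]}\sim\frac{\gamma_M(\rho)}M\Bigl(\frac{2\pi n}e\Bigr)^{M-1}.$$

*Proof.* This is proved in Appendix F. ∎

**Example 11.** The constant has a closed form in the following cases.

- Let $\rho\le2/M$, which includes standard complex Gaussian entries. Then $v=\lambda_2=\lambda_3=0$, and
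$$\gamma_M(\rho)=\chi\Bigl(\frac1{M-1}\Bigr)^{M(M-2)}.$$
- Let $\rho=1$, which includes real entries. Then $u^2=v^2=1/(2M-1)$, and
$$\gamma_M(1)=\Bigl(\frac{2M-2}{2M-1}\Bigr)^{M-1}\chi\Bigl(\frac1{2M-3}\Bigr)^{2M^2-3M-2}.$$
- Let $M=3$ and $\rho\ge2/3$. Then $z=3\rho-2$, and
$$\gamma_3(\rho)=\Bigl(\frac{6\rho-2}{9\rho-4}\Bigr)^2\chi\Bigl(\frac1{3\rho}\Bigr)^3\chi\Bigl(1-\frac2{3\rho}\Bigr)^4.$$

Thus $\gamma_3\approx1.058$ on $[0,2/3]$, while $\gamma_3(1)\approx0.655$. The case $M=2$ of [1] is degenerate in this picture, since $\lambda_1$ would equal $1$.

### C. Large degree

**Corollary 12.** Suppose that Assumption 1 holds for every $M$. Then, for every $M\ge3$, there is a constant $c_M>0$ with $\Lambda_M(n)^{1/M}\sim c_M\,n^{1-1/M}$. Whatever the mean, $c_M\to2\pi/e$ as $M\to\infty$.

*Proof.* This is proved in Appendix G. ∎

For comparison, the squared ratio of the permanent of the all-one matrix to its Bethe permanent is asymptotic to $2\pi n/e$ [7, Thm. 1]. Corollary 12 lets $n\to\infty$ first, and we do not claim that the two limits can be exchanged.

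## V. Conclusion

Together with the zero-mean degree-2 results of [1], Theorems 6 and 10 give the asymptotics of $\Lambda_M(n)$ for every fixed $M\ge2$ and every fixed i.i.d. distribution for which this ratio is defined. Its order is always $n^{M-1}$. The distribution enters only through whether its mean vanishes and, if it does, through $\rho$.

We have not treated the distribution of $Z/Z_{\mathrm B,M}$ for zero mean, degrees that grow with $n$, or the fixed points of the sum-product algorithm.

## Appendix A: Proof of Theorem 3

Take commuting variables $s_{i,a}$ and $t_{j,a}$, for $i,j\in[n]$ and $a\in\Omega$, all with square zero. Let $\mathcal C$ extract the coefficient of the product of all these variables. Put $\theta^{(a)}_{i,j}=\theta_{i,j}$ for unprimed $a$ and $\theta^{(a)}_{i,j}=\overline{\theta_{i,j}}$ for primed $a$. If $\sigma_{i,j}\in G$ corresponds to $(P_{i,j},P'_{i,j})$, then
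$$\operatorname{perm}(\boldsymbol\theta^{\uparrow\mathbf P})\,\overline{\operatorname{perm}(\boldsymbol\theta^{\uparrow\mathbf P'})}=\mathcal C\prod_{i,j}\prod_{a\in\Omega}\bigl(1+\theta^{(a)}_{i,j}s_{i,a}t_{j,\sigma_{i,j}(a)}\bigr),$$
because $\mathcal C$ selects the edge sets that cover every vertex once.

Let $S_A=\sum_is_i^A$ and $T_B=\sum_jt_j^B$. By independence,
$$E_G=\mathcal C\prod_{i,j}m(s_i,t_j)=\mathcal C\exp\Bigl(\sum_{A,B}\kappa_{A,B}S_AT_B\Bigr)=\mathcal C\,\mathbb E\exp\Bigl(\sum_Ax_AS_A+\sum_By_BT_B\Bigr).$$
The last step is the Gaussian moment generating function. It is an identity of power series, so it holds for commuting nilpotent elements.

The last exponential factors over the rows and columns. Row $i$ contributes the coefficient of $s_i^\Omega$ in $\prod_A(1+x_As_i^A)$, which is $F(x)$. In the same way, each column contributes $F(y)$. ∎

## Appendix B: Proof of Proposition 5

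### A. Rescaling

A superscript $(j)$ denotes the block indexed by $j$-sets. We have $\kappa^{(j)}=0$ for $j<d$. We also have $\kappa^{(d)}=D\Pi_GD$, because $\Pi_G$ has entries $\Pr[\sigma A=B]$ and commutes with $D$.

Let $\eta=(\eta_A)_{|A|>d}$ be standard complex Gaussian and independent of $\xi_G$. In Theorem 3 take $x^{(j)}=y^{(j)}=0$ for $j<d$, and
$$x^{(d)}=D\xi_G,\quad y^{(d)}=D\overline{\xi_G},\qquad x^{(j)}=\kappa^{(j)}\eta^{(j)},\quad y^{(j)}=\overline{\eta^{(j)}}\quad(j>d).$$
Let $k=2M/d$ be the degree of $H$. Put $\xi_G=\sqrt n\,\zeta$ and $\eta=\sqrt n\,\hat\eta$, and write
$$F(x)=n^{k/2}\bigl(H(\zeta)+\Delta_x\bigr),\qquad F(y)=n^{k/2}\bigl(\overline{H(\zeta)}+\Delta_y\bigr).$$

Here $\Delta_x$ is a sum over the partitions that have a *large* part, meaning a part of size greater than $d$. A part $A$ of size $d$ contributes the factor $(D\zeta)_A$. A large part contributes $n^{-|A|/(2d)}x_A=O(n^{-3/4}\|\eta\|)$. Hence, uniformly,
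$$|\Delta_x|\le o(1)\,(1+\|\zeta\|+\|\hat\eta\|)^k.\tag{3}$$

If there is only one large part, its size is $2d$ or at least $3d$. For bounded $\zeta$ and $\|\eta\|\le\sqrt n$, the partitions with several large parts contribute $O(n^{-3/2}\|\eta\|^2)$. In this range, therefore,
$$\Delta_x=\frac1n\sum_{|A|=2d}H_A(\zeta)x_A+o\Bigl(\frac1n\Bigr)\bigl(\|\eta\|+\|\eta\|^2\bigr).\tag{4}$$
The same estimates hold for $\Delta_y$, with $\overline\zeta$ and $y$ in place of $\zeta$ and $x$.

### B. Localization

Up to a normalizing factor that is polynomial in $n$, the number $n^{-nk}E_G$ is the integral over $(\zeta,\hat\eta)$ of the $n$-th power of
$$(H+\Delta_x)(\overline H+\Delta_y)\,e^{-\|\zeta\|^2-\|\hat\eta\|^2}.$$
By (3), this function is bounded in modulus by a fixed integrable function, and it converges uniformly to $\Phi(\zeta)e^{-\|\hat\eta\|^2}$.

Fix a small $\delta>0$ and consider the region
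$$\operatorname{dist}(\zeta,\mathbb T_G\zeta^*)\le\delta,\qquad\|\hat\eta\|\le1.$$
Its complement contributes $O((\Phi(\zeta^*)-\varepsilon)^n)$ for some $\varepsilon>0$. The analogous bound holds for $n^{-nk}\mathbb E|H(\xi_G)|^{2n}$. The latter quantity equals $\Phi(\zeta^*)^ne^{o(n)}$, so these contributions are negligible.

Inside the region, $H$ is bounded away from zero. Put $g_A=H_A/H$. By (4), for large $n$ the factor $(1+\Delta_x/H)^n(1+\Delta_y/\overline H)^n$ has modulus at most $\exp(C\|\eta\|+\|\eta\|^2/2)$. For each $\eta$ it converges, uniformly in $\zeta$, to
$$\exp\sum_{|A|=2d}\bigl(g_Ax_A+\overline{g_A}\,y_A\bigr).$$
By dominated convergence, its Gaussian integral over $\|\eta\|\le\sqrt n$ converges uniformly to $e^{\Gamma(\zeta)}$, where
$$\Gamma(\zeta)\triangleq\sum_{|A|=|B|=2d}\kappa_{A,B}\,g_A(\zeta)\overline{g_B(\zeta)}.$$

We have $g_A(\omega\zeta)=g_A(\zeta)/\omega^A$. Also $\omega^A=\omega^B$ whenever $\omega\in\mathbb T_G$ and $\kappa_{A,B}\ne0$. Thus the continuous function $\Gamma$ is constant on $\mathbb T_G\zeta^*$. Letting $n\to\infty$ and then $\delta\to0$ gives
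$$E_G\sim e^{\Gamma(\zeta^*)}\,\mathbb E|H(\xi_G)|^{2n}.$$

### C. The constant

The part of $\ln m$ indexed by $2d$-sets is $m^{(2d)}-\frac12(m^{(d)})^2$. At $\zeta^*$ the numbers $g_A$ are real and $G$-invariant. Hence $m^{(2d)}$ contributes $\sum_A\mu_Ag_A^2$ to $\Gamma(\zeta^*)$.

For $d$-sets $A_1,A_2$, we have $Q_{A_1,A_2}=\sqrt{\mu_{A_1}\mu_{A_2}}\,g_{A_1\cup A_2}$ if they are disjoint, and $Q_{A_1,A_2}=0$ otherwise. Hence $(m^{(d)})^2$ contributes
$$\sum_{A_1,A_2,B_1,B_2}(\Pi_G)_{A_1,B_1}(\Pi_G)_{A_2,B_2}Q_{A_1,A_2}Q_{B_1,B_2}=\operatorname{tr}(\Pi_GQ\Pi_GQ).$$
Since $Q$ commutes with $\Pi_G$, this equals $\operatorname{tr}(\Pi_GQ^2)$, and (2) follows. ∎

## Appendix C: Proof of Theorem 6

Here $d=1$ and $H(\zeta)=\prod_a\zeta_a$. The function $\Phi$ is maximal exactly when all $|\zeta_a|=1$. So Proposition 5 applies to every $G$, with $\zeta^*=\mathbf 1$ and $Q=\mathbf 1\mathbf 1^{\mathsf T}-I$.

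The dimension of $V_G$ is the number of $G$-orbits $O\subseteq\Omega$, and
$$\operatorname{tr}(\Pi_GQ^2)=(2M-1)^2-1+\dim V_G.$$
The vector $\xi_G$ is constant on each orbit $O$. Its values on the orbits are independent complex Gaussians of variance $1/|O|$. Therefore (2) becomes
$$E_G\sim c'\prod_Ob_{|O|},\qquad b_\ell\triangleq e^{-1/2}\frac{(n\ell)!}{\ell^{n\ell}},\tag{5}$$
where $c'\neq0$ depends on neither $G$ nor $n$.

The group $G_0$ has $2M$ orbits of size one, and $G_1$ has two orbits of size $M$. Stirling's formula gives
$$\Lambda_M(n)\sim(b_1^M/b_M)^2\sim R_M(n).\qquad∎$$

## Appendix D: Proof of Theorem 7

### A. Truncation

Assume $\mathbb E\theta=1$. Replace every entry of modulus greater than $n$ by zero, and divide all entries by the mean of the truncated distribution. Since $n^2\Pr[|\theta|>n]\to0$, with probability tending to one this only rescales the matrix. The assertions are invariant under scaling, so we may work with the new entries.

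Their mean is $1$ and their second moments converge. By dominated convergence, their absolute moments of order $j\ge3$ are $o(n^{j-2})$. Each entry of $\kappa^{(j)}$ is a fixed linear combination of products of moments of total order $j$. Hence there are positive $\varepsilon_n\to0$ with $\|\kappa^{(j)}\|\le\varepsilon_n^2n^{j-2}$ for $3\le j\le2M$.

In Appendix B, for $j\ge3$, divide $x^{(j)}$ by $\varepsilon_nn^{j/2-1}$ and multiply $y^{(j)}$ by the same number. This preserves $\mathbb E[x_Ay_B]$. In both $\Delta_x$ and $\Delta_y$, a part of size two now contributes $O(\|\eta\|/n)$, and a larger part contributes $O(\varepsilon_n\|\eta\|/n)$.

Thus (3) and (4) still hold, and in (4) we may replace $\kappa^{(2)}$ by its limit. The rest of that proof uses only these estimates and the moments of order at most two. So (5) holds for the new entries.

### B. Comparison with the trivial cover

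Put $X=\operatorname{perm}(\boldsymbol\theta)^M/b_1^M$ and $X_{\mathbf P}=\operatorname{perm}(\boldsymbol\theta^{\uparrow\mathbf P})/b_M$. Apply (5) to $G_0$, $G_1$ and $\mathcal S_M\times\{\mathrm{id}\}$. It shows that $\mathbb E|X|^2$, $\mathbb E|X_{\mathbf P}|^2$ and $\mathbb E[X_{\mathbf P}\overline X]$ all tend to $c'$. Hence
$$\mathbb E\bigl\langle|X_{\mathbf P}-X|^2\bigr\rangle_{\mathbf P}\to0.\tag{6}$$

It remains to show that $X$ is bounded away from zero in probability. For real entries, limit theorems of this kind go back to [16]. We give a direct argument.

Let $\nu_n\to\nu$ be the variance of an entry, and put
$$Y=\frac{\operatorname{perm}(\boldsymbol\theta)}{n!},\qquad w_{i,j}=\frac{\theta_{i,j}-1}n,\qquad Y'=\prod_{i,j}(1+w_{i,j}).$$
Expanding the products gives
$$\mathbb E|Y|^2=\sum_{j=0}^n\frac{\nu_n^j}{j!},\qquad\mathbb E|Y'|^2=\Bigl(1+\frac{\nu_n}{n^2}\Bigr)^{n^2},\qquad\mathbb E[Y\overline{Y'}]=\Bigl(1+\frac{\nu_n}n\Bigr)^n.$$
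All three tend to $e^\nu$, so $\mathbb E|Y-Y'|^2\to0$.

With probability tending to one, all $|w_{i,j}|\le1/2$. In that case
$$\ln|Y'|\ge\operatorname{Re}\sum_{i,j} w_{i,j}-\sum_{i,j}|w_{i,j}|^2.$$
The first sum has second moment $\nu_n$, and the second has mean $\nu_n$. Hence $Y'$, $Y$ and $X=e^{M/2}Y^M$ are bounded away from zero in probability.

By (6), $\langle|X_{\mathbf P}/X-1|^2\rangle_{\mathbf P}\to0$ in probability. Since $b_1^M/b_M\sim\sqrt{R_M(n)}$, this gives the displayed assertion of the theorem. The last assertion follows from (1) and the triangle inequality in $L^2$. ∎

## Appendix E: Proof of Lemma 8

The case $\rho=0$ is immediate. For $\rho>0$, parametrize the arc by $z\in[0,\infty]$, so that $u^2=\rho/(M\rho+(M-1)z)$. Up to an additive constant,
$$\ln h_{M,M}=\ln f(z)-\tfrac M2\ln\bigl(M\rho+(M-1)z\bigr).\tag{7}$$
The derivative of (7) has the sign of $\rho-r(z)$. It suffices to show that $r$ is strictly increasing on $[0,\infty)$, with $r(0)=2/M$ and $r(1)=1$.

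The binomial theorem gives
$$f(z)=\frac1\pi\int_0^\pi(1+\sqrt z\cos\beta)^M\,d\beta.\tag{8}$$
By Laplace's integral formula, $x^Mf(1-x^{-2})$ is the Legendre polynomial of degree $M$. This polynomial has $\lfloor M/2\rfloor$ distinct zeros in $(0,1)$ [17]. So $f$, whose degree is $\lfloor M/2\rfloor$, has that many distinct negative zeros $-z_j$.

With $a_j=1/(z+z_j)$, the Cauchy–Schwarz inequality gives
$$\Bigl(\frac f{f'}\Bigr)'=\frac{\sum_ja_j^2}{(\sum_ja_j)^2}>\frac2M.$$
The inequality is strict for odd $M$ because $\lfloor M/2\rfloor<M/2$, and for even $M\ge4$ because the $a_j$ are distinct. Hence $r'>0$.

From $f(0)=1$ and $f'(0)=M(M-1)/4$ we get $r(0)=2/M$. Finally, $f'(1)/f(1)$ is the expected number of unprimed pure edges in a uniform perfect matching of $\Omega$. This is $\binom M2/(2M-1)$, which gives $r(1)=1$. ∎

## Appendix F: Proof of Theorem 10

Here $d=2$. Vectors in $W$ are indexed by the edges of the complete graph on $\Omega$, and $H(\zeta)$ is the hafnian of $D\zeta$. Under $\mathcal S_M\times\mathcal S_M$ there are three classes of edges: mixed, unprimed pure and primed pure. Let $\zeta^*$ equal $u$ on mixed edges and $v$ on pure edges, with $(u,v)$ from Lemma 8. Write $V=V_{G_1}$ and $\mathbb T_1=\mathbb T_{G_1}$.

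### A. The maximizers

**Lemma 13.** The set of maximizers of $\Phi$ on $W$ is $\mathbb T\zeta^*$. Moreover, $\omega\zeta^*\in V$ if and only if $\omega\in\mathbb T_1$.

*Proof. Step 1: invariant vectors.* Consider non-negative vectors that are constant on each class. A perfect matching has equally many pure edges of the two kinds, so $H$ depends on the two pure values only through their product. Thus these values agree at a maximizer of $\Phi$ among such vectors. By homogeneity, this maximizer has $\|\zeta\|^2=M$, which is the equation of the arc in Lemma 8. So it equals $\zeta^*$.

*Step 2: two-point symmetrization.* Let $\zeta\ge0$, and let $\tau=(a\,b)$ exchange two sheets of the same kind. Define
$$\zeta^\tau_A=\sqrt{(\zeta_A^2+\zeta_{\tau A}^2)/2}.$$
For $c\ne a,b$, write $((D\zeta)_{ac},(D\zeta)_{bc})=\ell_c(\cos\beta_c,\sin\beta_c)$ with $\ell_c\ge0$ and $\beta_c\in[0,\pi/2]$. Expanding the hafnian at $a$ and $b$ gives
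$$H=(D\zeta)_{ab}H_{\{a,b\}}+\sum_{\{c_1,c_2\}}\ell_{c_1}\ell_{c_2}\sin(\beta_{c_1}+\beta_{c_2})\,H_{\{a,b,c_1,c_2\}}.\tag{9}$$
Passing to $\zeta^\tau$ sets every angle to $\pi/4$ and changes nothing else in (9). It also preserves the *mass* $\sum\zeta_A^2$ of each class. Hence $\Phi(\zeta^\tau)\ge\Phi(\zeta)$.

Taking absolute values does not decrease $\Phi$, so non-negative global maximizers exist. Let $\zeta$ be one. Among the non-negative maximizers with the same three masses, choose one that minimizes $\sum\zeta_A^4$. By strict convexity it is fixed by every $\tau$, so it equals $\zeta^*$ by Step 1. Thus $\zeta^*$ is a global maximizer, and $\zeta$ has the same masses as $\zeta^*$.

*Step 3: equality.* Let $\mathcal E$ be the support of $\zeta^*$. We claim that if $\zeta\ge0$ is a maximizer and $\zeta^\tau$ has support $\mathcal E$, then $\zeta^\tau=\zeta$.

Suppose that $a,b$ are unprimed; the other case is symmetric. For distinct primed $c_1,c_2$, the coefficient of the sine in (9) is positive, since it is the same for $\zeta$ and $\zeta^\tau$. Hence $\beta_{c_1}+\beta_{c_2}=\pi/2$. As $M\ge3$, all primed angles equal $\pi/4$. Now let $c$ be unprimed. If $v=0$, then $\ell_c=0$. If $v>0$, then $\rho>0$ and all coefficients in (9) are positive, so $\beta_c=\pi/4$. This proves the claim.

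The support of $\zeta^\tau$ is the union of the support of $\zeta$ and its image under $\tau$. By Step 2, the support of a non-negative maximizer $\zeta$ meets exactly the classes that make up $\mathcal E$. So finitely many symmetrizations turn this support into $\mathcal E$. Applying the claim to them in reverse order shows that none of them changed $\zeta$. Hence $\zeta$ has support $\mathcal E$. By the claim it is fixed by every $\tau$, and therefore $\zeta=\zeta^*$.

*Step 4: phases.* A general maximizer has the form $\zeta_A=\psi_A\zeta_A^*$ with $|\psi_A|=1$. Equality in the triangle inequality forces all perfect matchings in $\mathcal E$ to have the same phase. Any two disjoint edges of $\mathcal E$ extend to such a matching. Hence
$$\psi_{a_1a_2}\psi_{a_3a_4}=\psi_{a_2a_3}\psi_{a_4a_1}$$
for every 4-cycle $a_1a_2a_3a_4$ in $\mathcal E$.

If $v=0$, this says that the $M\times M$ matrix of mixed phases has rank one, so $\zeta\in\mathbb T\zeta^*$. If $v>0$, use $\mathbb T$ to arrange that $\psi_{23}=1$ and $\psi_{1a}=1$ for all $a\ne1$. The relations with $a_1=1$ show that adjacent edges avoiding the vertex $1$ have equal phases. So all phases are $1$, and again $\zeta\in\mathbb T\zeta^*$.

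Finally, suppose that $\omega\zeta^*\in V$. Given $a,b\in[M]$, choose $c\in[M]\setminus\{a,b\}$. The edges $ac'$ and $bc'$ lie in one $G_1$-orbit, and $u>0$, so $\omega_a=\omega_b$. The same holds for primed sheets, so $\omega\in\mathbb T_1$. The converse is clear. ∎

By Lemma 13, Proposition 5 applies to $G_0$ and $G_1$ with the same $\zeta^*$. Let $V^\perp$ be the orthogonal complement of $V$ in $W$. Then
$$\Lambda_M(n)\sim\exp\bigl(-\tfrac12\operatorname{tr}(Q^2|_{V^\perp})\bigr)\,J_n,\qquad J_n\triangleq\Bigl(\frac n\pi\Bigr)^{\dim_{\mathbb C}V^\perp}\frac{\int_W\Phi^n}{\int_V\Phi^n}.\tag{10}$$

### B. The spectrum of $Q$

Let $\mathfrak t_0\subset\mathbb R^\Omega$ consist of the vectors whose unprimed entries and whose primed entries both sum to zero. For $\phi\in\mathbb R^\Omega$, put $(L\phi)_{ab}=(\phi_a+\phi_b)\zeta^*_{ab}$. Direct summation gives
$$\|L\phi\|^2=\bigl(Mu^2+(M-2)v^2\bigr)\|\phi\|^2=(1-v^2)\|\phi\|^2\qquad(\phi\in\mathfrak t_0).\tag{11}$$

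**Lemma 14.** The eigenvalues of $Q$ on $V^\perp$ are $-1,\lambda_1,\lambda_2,\lambda_3$, with respective multiplicities $2M-2$, $M(M-2)$, $M(M-3)$ and $2M-2$. The eigenspace of $-1$ is spanned by $L\mathfrak t_0$. Moreover, all $|\lambda_j|<1$, and
$$0<(M-1)\lambda_1\le1,\qquad0\le(M-3)\lambda_2<1.\tag{12}$$

*Proof.* Stationarity of $\Phi$ gives $\nabla H(\zeta^*)=H(\zeta^*)\zeta^*$. For $\phi\in\mathfrak t_0$, the polynomial $H$ is invariant under $\zeta_{ab}\mapsto e^{\varepsilon(\phi_a+\phi_b)}\zeta_{ab}$. Differentiating this identity in $\varepsilon$ and in $\zeta$ gives $QL\phi=-L\phi$.

The entry $Q_{A,B}$ vanishes if $A$ and $B$ meet. For disjoint edges it equals:

- $\lambda_1$, if both are mixed;
- $\lambda_2$, if both are pure and of the same kind;
- $\rho\lambda_1$, if both are pure and of different kinds;
- $\lambda_0\triangleq\sqrt\rho\,h_{M-3,M-1}/h_{M,M}$, if one is mixed and the other is pure.

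The space $W$ is the orthogonal sum of four subspaces:

- $U_0$, the vectors that are constant on each class, of dimension $3$;
- $U_1$, the vectors supported on mixed edges with sum zero at every vertex, of dimension $(M-1)^2$;
- $U_2$, the vectors supported on pure edges with sum zero at every vertex, of dimension $M(M-3)$;
- $U_3$, of dimension $4(M-1)$, spanned by the restrictions $w^{\mathrm m}$ and $w^{\mathrm p}$ of $(\phi_a+\phi_b)_{ab}$ to the mixed and to the pure edges, for $\phi\in\mathfrak t_0$.

The group $G_1$ has four edge orbits, and $V$ is the sum of $U_0$ and one line in $U_1$.

By inclusion–exclusion, $Q$ acts as $\lambda_1$ on $U_1$ and as $\lambda_2$ on $U_2$. Let $\phi\in\mathfrak t_0$ be non-zero and supported on one kind of sheet. Summing over disjoint edges shows that $Q$ preserves the plane with basis $(w^{\mathrm m},w^{\mathrm p})$, and acts on it by
$$-\begin{pmatrix}(M-1)\lambda_1&(M-2)\lambda_0\\M\lambda_0&(M-3)\lambda_2\end{pmatrix}.$$
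Since $L\phi=uw^{\mathrm m}+vw^{\mathrm p}$, one eigenvalue is $-1$, and
$$(M-1)\lambda_1u+(M-2)\lambda_0v=u,\qquad M\lambda_0u+(M-3)\lambda_2v=v.\tag{13}$$
The trace shows that the other eigenvalue is $\lambda_3$. This gives the stated multiplicities.

If $v=0$, then $\lambda_1=1/(M-1)$ and $\lambda_2=0$. If $v>0$, then $\lambda_0,\lambda_1>0$ and $\lambda_2\ge0$, so (13) gives (12). In both cases (12) implies $|\lambda_j|<1$, where for $M=3$ we use $\lambda_2=0$. ∎

### C. The ratio of the two integrals

We compare the integrals in $J_n$ without evaluating either one. This needs no non-degeneracy of $\Phi$ inside $V$, so it also covers the critical value $\rho=2/M$.

Let $\mathbb T_0=\exp(\iota\mathfrak t_0)$. It has volume $M(2\pi)^{2M-2}$, and satisfies $\mathbb T=\mathbb T_0\mathbb T_1$ and $|\mathbb T_0\cap\mathbb T_1|=M^2$. By Lemma 13, the stabilizer of $\zeta^*$ lies in $\mathbb T_1$. Hence the action map $\mathbb T_0\times\mathbb T_1\zeta^*\to\mathbb T\zeta^*$ is $M^2$-to-one. Its Jacobian is $(1-v^2)^{M-1}$, by (11) and because $L\mathfrak t_0\subset V^\perp$. Therefore
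$$\frac{\operatorname{vol}(\mathbb T\zeta^*)}{\operatorname{vol}(\mathbb T_1\zeta^*)}=\frac{(2\pi)^{2M-2}(1-v^2)^{M-1}}M.\tag{14}$$

Let $N_1$ be the real normal space of $\mathbb T_1\zeta^*$ in $V$ at $\zeta^*$. Let $N_2$ be the real orthogonal complement of $\iota L\mathfrak t_0$ in $V^\perp$. Then $N_1\oplus N_2$ is the normal space of $\mathbb T\zeta^*$ in $W$, and the stabilizer preserves both summands.

Both integrals concentrate near their orbits of maximizers. Tubular coordinates and the invariance of $\Phi$ give, for small fixed $\delta$,
$$\begin{aligned}\int_V\Phi^n&=(1+O(\delta)+o(1))\operatorname{vol}(\mathbb T_1\zeta^*)\int\Phi(\zeta^*+\zeta_1)^n\,d\zeta_1,\\ \int_W\Phi^n&=(1+O(\delta)+o(1))\operatorname{vol}(\mathbb T\zeta^*)\iint\Phi(\zeta^*+\zeta_1+\zeta_2)^n\,d\zeta_2\,d\zeta_1,\end{aligned}\tag{15}$$
where $\zeta_j$ ranges over the ball of radius $\delta$ in $N_j$.

Write $\zeta_2=w_1+\iota w_2$ with $w_1,w_2$ real. The quadratic term of $\ln\Phi(\zeta^*+\zeta_2)$ is
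$$\operatorname{Re}(\zeta_2^{\mathsf T}Q\zeta_2)-\|\zeta_2\|^2=-q(\zeta_2),\qquad q(\zeta_2)\triangleq w_1^{\mathsf T}(I-Q)w_1+w_2^{\mathsf T}(I+Q)w_2.$$
By Lemma 14, $q$ is positive definite on $N_2$. Since $\Phi$ is $G_1$-invariant, its gradient at every point of $V$ lies in $V$. Taylor's theorem in $\zeta_2$ therefore gives, uniformly on the two balls,
$$\ln\Phi(\zeta^*+\zeta_1+\zeta_2)=\ln\Phi(\zeta^*+\zeta_1)-(1+O(\delta))\,q(\zeta_2).$$
So the inner integral in (15) equals $(1+O(\delta)+o(1))\,\Phi(\zeta^*+\zeta_1)^n\int_{N_2}e^{-nq}$, and the integrals over $\zeta_1$ cancel in $J_n$.

It remains to evaluate $(n/\pi)^{\dim_{\mathbb C} V^\perp}\int_{N_2}e^{-nq}$. Each eigenvalue $\lambda\ne-1$ contributes the factor $(1-\lambda^2)^{-1/2}$. For each eigenvalue $-1$, only the real direction lies in $N_2$, and it contributes $(n/\pi)\sqrt{\pi/(2n)}=\sqrt{n/(2\pi)}$. Using (14) and letting $\delta\to0$, we obtain
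$$J_n\sim\frac{(2\pi n)^{M-1}(1-v^2)^{M-1}}M\prod_{\lambda\ne-1}(1-\lambda^2)^{-1/2},$$
where the product runs over the eigenvalues on $V^\perp$, with multiplicity.

The exponential factor in (10) is $e^{-(M-1)}\prod_{\lambda\ne-1}e^{-\lambda^2/2}$. Multiplying the two expressions gives $\Lambda_M(n)\sim\gamma_M(\rho)R_M(n)$. ∎

## Appendix G: Proof of Corollary 12

Theorems 6 and 10 give $c_M=(\gamma_M/M)^{1/M}(2\pi/e)^{1-1/M}$, where $\gamma_M=1$ for non-zero mean. It remains to show that $\gamma_M(\rho)^{1/M}\to1$.

We have $v^2=O(1/M)$, and $\lambda_1,\lambda_2=O(1/M)$ by (12). Since $\ln\chi(\lambda)=O(\lambda^4)$ near zero, it suffices to prove $\lambda_3\to0$. For $\rho=0$ we have $\lambda_3=0$, and for $\rho=1$ we have $\lambda_3=1/(2M-3)$.

Let $0<\rho<1$ and $M>2/\rho$, so that $0<z<1$. Take an unprimed pure edge $A$, and expand the hafnian in $\partial_AH(\zeta^*)=vH(\zeta^*)$ at a primed vertex. This gives
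$$(M-2)\lambda_0u+(M-1)\rho\lambda_1v=v.$$
Solving this equation together with (13) yields
$$\lambda_3=\frac1{1-z}\Bigl(\frac z\rho-\rho+\frac{2(1-\rho)}{M-2}\Bigr).$$

By (7), the number $z$ maximizes $f(z)^{1/M}\bigl(\rho+(1-1/M)z\bigr)^{-1/2}$ on $[0,1]$. By (8), these functions converge uniformly to $(1+\sqrt z)/\sqrt{\rho+z}$, whose unique maximizer is $\rho^2$. Hence $z\to\rho^2$ and $\lambda_3\to0$. ∎
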